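# Convergence Time of Coalition Dynamics in Sequential Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider games on finite trees in which coalitions of players repeatedly perform lazy improvements, following the $\{I,L\}$-Dynamics of Brihaye, Geeraerts, Hallet and Le Roux. We fix finitely many players and outcomes, with preferences that are strict weak orders, and study the largest number $T(n)$ of steps in a game with $n$ leaves. Without coalitions, this number is at most linear.

We show that, if the dynamics terminates in all games, then $T(n)$ is either bounded or equal to $n^{k+o(1)}$, for an integer $k\ge1$ that can be computed in polynomial time. Moreover, $T(n)$ is then $\mathcal O(n^{p-1})$ for $p$ players, and this bound is attained for every $p\geq 2$. We characterise the preferences for which $T(n)$ is at most linear, and show that all others give $\Omega(n\log n)$. Finally, the error term in the exponent cannot be removed: for five win/lose players and four outcomes, $T(n)$ can equal $n\,2^{\sqrt{2\log_2 n}}$ up to a factor $\mathcal O(\sqrt{\log n})$.

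## 1 Introduction

When a sequential game is played repeatedly, the players may revise their strategies between two plays. A revision is *lazy* if it changes only choices that lie on the new play. Kukushkin [4] showed that lazy improvements by single players always lead to a Nash equilibrium. They also do so quickly: with $n$ leaves and acyclic preferences whose chains have at most $h$ outcomes, there are at most $(h-1)(n-1)$ steps, as shown by Le Roux and Pauly [6, Corollary 19].

Brihaye, Geeraerts, Hallet and Le Roux [1] allow several players to revise together, provided that each of them gains. The terminal profiles of the resulting $\{I,L\}$-Dynamics are the strong Nash equilibria. This dynamics may cycle, so they look for preferences under which it terminates in every game. They characterise these preferences for linear orders and for two players. They also give a three-player example with ties that terminates although it fails their sufficient condition.

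This leaves a quantitative question. When the preferences guarantee termination, does the linear bound survive? If not, which convergence times are possible?

**Contribution.** We determine the polynomial order of the worst-case convergence time $T(n)$ for every fixed family of strict weak orders. The answer is expressed through a recursive decomposition of the preferences, which defines a property called *regularity* and two integers, the *depth* and the *degree*. Table 1 lists the results.

| Strict weak orders | $T(n)$ | Reference |
|---|---|---|
| not regular | infinite for large $n$ | Theorem 3 |
| regular, degree $k\ge1$ | $\Omega(n^k)$ and at most $n^k2^{\mathcal O(\sqrt{\log n})}$ | Theorem 3 |
| regular, depth at most 1 | $\mathcal O(n)$ | Theorem 3 |
| regular, depth at least 2 | $\Omega(n\log n)$ | Theorem 3 |
| regular, $p\ge 2$ players | $\mathcal O(n^{p-1})$, attained | Corollary 10 |
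| four win/lose players (example) | $\Theta(n\log n)$ | Theorem 11 |
| five win/lose players (example) | $n\,2^{\sqrt{2\log n}}$, up to $\mathcal O(\sqrt{\log n})$ | Theorem 11 |

*Table 1: Worst-case number of steps in games with at most $n$ leaves.*

- In Section 3, we prove the classification. The two classes characterised in [1] converge in linear time whenever termination is guaranteed. The three-player example of [1] already takes quadratic time, and each further player can cost another factor $n$.
- In Section 4, we show that the gap between the two bounds for degree $k$ cannot be closed in general. For $k=1$, we give preferences that attain the lower bound $n\log n$, and others whose convergence time exceeds $n$ times every power of $\log n$.

**Related works.** The closest works are [1], its journal version [2], and [6]. We are not aware of earlier superlinear lower bounds for this dynamics under fixed preferences that guarantee termination.

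Our potential function adapts the *avoided outcomes* of [6]. Our decomposition is a recursive relative of the layers of [5, 1]. It also resembles the way polynomial termination times are computed for vector addition systems [3]. The constructions use trees shaped like Rosenthal's centipede [7]. Lazy updates are the changes of preferred children in the dynamic trees of Sleator and Tarjan [8], and we use their heavy/light argument in Section 4. Apart from these ideas, the proofs are self-contained.

## 2 Preliminaries

**Sequential games and updates.** We fix finite sets $N$ of players and $O$ of outcomes. Each player $i$ has a strict weak order $<_i$ on $O$, that is, a ranking with ties. We write $x\lesssim_i y$ when $y<_ix$ fails. A *win/lose* player has a set of winning outcomes, prefers them to the others, and is otherwise indifferent. Constants in asymptotic notation may depend on the preferences. Logarithms are in base 2.

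A *game* is a finite rooted tree whose inner nodes are owned by players and whose leaves are labelled by outcomes. We assume that each inner node has at least two children. A *strategy profile* makes every inner node point to one of its children. Following the pointers from the root leads to the *current leaf* and the *current outcome*.

The *update* to a leaf $\ell$ makes all ancestors of $\ell$ point towards $\ell$ and changes nothing else. The nodes whose pointers change are *switched*. An update is a **step** if it switches at least one node and the owner of each switched node strictly prefers the new outcome. Steps are exactly the transitions of the $\{I,L\}$-Dynamics between distinct profiles.

A **run** is a sequence of successive steps, starting from any profile. We let $T(n)$ be the supremum of the lengths of runs in games with at most $n$ leaves.

**Moves and teams.** For a pair $e=(x,y)$ of outcomes, let $C(e)=\{i\mid x<_iy\}$. If this set is nonempty, then $e$ is a **move**, with source $x$ and target $y$, which *involves* the players of $C(e)$. An update from outcome $x$ to outcome $y\neq x$ is a step exactly when it switches only nodes of players in $C(x,y)$. Moves form a directed graph on $O$, and *walks* are taken in this graph.

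Let $U\subseteq O$. A player is *active* on $U$ if some move in $U$ involves that player. Two players *agree* on $U$ if some move in $U$ involves both. The **teams** of $U$ are the connected components of the agreement relation on the active players.

For every move $e$ in $U$, the set $C(e)$ lies within one team $K$, and we call $e$ a *$K$-move*. A set of moves is *connected* if it is connected under the relation of sharing a player. In particular, the set of all $K$-moves in $U$ is connected.

**Lemma 1.** *Let $K$ be a team of $U$. Then $U$ has a partition into totally ordered **tiers** such that:*

1. *If $x$ lies in a lower tier than $y$, then $(x,y)$ is a $K$-move and $(y,x)$ is not. Hence $x\lesssim_iy$ for $i\in K$, and $y\lesssim_ix$ for $i\notin K$.*
2. *Each tier is either **flat** or a **block**. On a flat tier, all players of $K$ are indifferent. A block has at least two outcomes and is strongly connected by $K$-moves, and all players outside $K$ are indifferent on it.*

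*Proof.* Call a *jump* a pair of outcomes between which all players of $K$ are indifferent. Reachability in $U$ by $K$-moves and jumps is a total preorder. Let the tiers be its classes, which gives the first point.

The two ends of a jump have the same incoming and outgoing $K$-moves. So a tier that contains a $K$-move is strongly connected by $K$-moves. A player outside $K$ never gains along a $K$-move, and is therefore indifferent on such a tier. ∎

**Depth and degree.** A *top block* is a strongly connected component of the graph of moves with at least two outcomes.

**Definition 2.** A **chain** is a sequence $(U_1,K_1),\dots,(U_t,K_t)$ in which $U_1$ is a top block, $K_j$ is a team of $U_j$, and $U_{j+1}$ is a block of $(U_j,K_j)$. The pairs that occur in chains are called **cells**. The preferences are **regular** if every cell has at least two tiers.

Given a chain of regular preferences, let $\pi(j)$ be the largest $i<j$ such that some player of $K_j$ agrees on $U_i$ with some player who is active on $U_j$ but lies outside $K_j$. Let $\pi(j)=0$ if there is no such $i$. Set
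$$k_0=0,\qquad k_j=\max\{k_{j-1},\,k_{\pi(j)}+1\}.$$
The **depth** $d$ is the largest length of a chain, and the **degree** $k$ is the largest value of $k_j$ over all chains. Both are $0$ if there is no chain.

For regular preferences, every $U_j$ has at least two teams, since a sole team would have a single tier. All players active on $U_{j+1}$ belong to $K_j$. Thus $N\supsetneq K_1\supsetneq K_2\supsetneq\cdots$, and $k\le d\le|N|-1$.

A block of one team lies inside a flat tier of any other team of the same set. So the top blocks and the blocks of cells are pairwise nested or disjoint, and there are at most $|O|$ of them. Regularity, depth and degree can therefore be computed in polynomial time.

## 3 Polynomial convergence times

Let $\lambda(n)=\sqrt{\log n}\cdot 2^{\sqrt{2\log n}}$. Our main result is the following.

**Theorem 3.** *Let the preferences be strict weak orders. If they are not regular, then some game has an infinite run. If they are regular, with depth $d$ and degree $k$, then:*

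1. *$T(n)=\mathcal O(n^d)$.*
2. *If $d\ge1$, then $T(n)=\Omega(n^k)$ and $T(n)=\mathcal O(n^k\lambda(n)^{d-1})$.*
3. *If $d\ge2$, then $T(n)=\Omega(n\log n)$.*

*In particular, $T(n)=\mathcal O(n)$ if and only if the preferences are regular of depth at most $1$.*

The idea is that a team left to itself can climb its tiers only $\mathcal O(n)$ times. A single step made jointly with an opposing team can restore this whole supply, which costs a factor $n$. If the two teams cooperate only through third parties, the supply is restored much more slowly.

We first prove the lower bounds (Propositions 5 and 7), then the upper bounds (Proposition 9).

### 3.1 Lower bounds

It is convenient to construct sequences of updates that are legal except for their starting outcomes, and to put them in the right order afterwards.

A **call** for a move $e=(x,y)$ has two parts:

- an update to a leaf labelled $y$, which switches only nodes of players in $C(e)$, possibly none;
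- a run, possibly empty, that ends with outcome $y$.

The call is *bare* if the second part is empty. It is *faulty* if the outcome before it is not $x$. A call that is not faulty is a run.

A game *plays* a sequence of moves if, from some profile, calls for these moves can be made in succession. A word $w$ of moves has **rate** $f$, where $f(n)\to\infty$, if there are games with $\mathcal O(n)$ leaves that play $w^R$ for some $R=\Omega(f(n))$. It is **perpetual** if one game plays $www\cdots$. Both notions are invariant under cyclic shifts.

A closed walk of rate $n^k$ gives $T(n)=\Omega(n^k)$, since only the first call can be faulty. Likewise, a perpetual closed walk gives an infinite run.

**Lemma 4.** *The following operations preserve rates and perpetuity.*

1. *Inserting a move immediately before a letter with which it shares a player.*
2. *Given a connected set $S$ of moves, each occurring at least twice in the word: cutting the cyclic word before every letter of $S$, and rearranging the pieces.*

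*Consequently, if $S$ is connected, every word over $S$ that contains each move of $S$ at least twice is perpetual.*

*Proof.* For insertion, add a root owned by the shared player. Its children are the old game and a leaf labelled by the target of the new move. Only the new call and the following one switch this root.

For rearrangement, first suppose that $w=PQR$, where the first letters of $P$, $Q$ and $R$ involve a common player. Put three copies of the game under a root of this player, with profiles from which they are about to play $P$, $Q$ and $R$ respectively. Let each copy play one piece, in the order $P,R,Q$. Afterwards there is again one copy about to play each piece. So the new game plays $PRQ$ repeatedly. Adjacent pieces can thus be exchanged, which proves the claim when all moves of $S$ involve a common player.

By connectedness, it now suffices to derive the claim for $S'\cup S''$ from the claims for two sets $S'$ and $S''$ that share a move $g$. Choose two pieces $G,G'$ that start with $g$. Consider an arrangement $Guv$, where $u$ and $v$ are sequences of pieces and $v$ contains $G'$.

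Suppose $v=v_1v_2$, where $v_1$ and $v_2$ both start in $S'$ or both start in $S''$. Then we may pass to $Guv_2v_1$, because $g$ belongs to both sets. Hence we can rotate $v$ to start with $G'$, and then rotate it to start with any piece we wish. We append that piece to $u$ and continue. This turns every arrangement into one fixed arrangement, which begins with $G$ and ends with $G'$. All these operations are reversible, so any arrangement leads to any other.

Finally, a one-letter word is played forever by a single leaf. Inserting the other letters and rearranging them proves the last statement. ∎

These constructions multiply the number of leaves by at most a constant that depends only on the words. The calls for old letters are copies of the old calls, with possible extra switches of the new roots in their first update.

A closed walk **covers** a cell $(U,K)$ if:

- it contains every move inside each block of the cell;
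- for each $K$-move $e$ in $U$, it contains a move $e'$ with $C(e')=C(e)$.

**Proposition 5.** *For regular preferences, the $j$-th cell of any chain is covered by a closed walk of rate $n^{k_j}$.*

*Proof.* We use induction on $j$. If $j\ge2$ and $k_j=k_{j-1}$, the walk for the previous cell will do, since it contains all moves in $U_j$. Otherwise $k_j=k_i+1$ for $i=\pi(j)$, and $i=0$ only when $j=1$.

Write $(U,K)=(U_j,K_j)$. Choose players $a\in K$ and $b\notin K$ who are active on $U$. If $j\ge2$, choose them so that they agree on $U_i$.

*The target walk.* On each tier, at least one of $a,b$ is indifferent. By Lemma 1, the highest tier therefore contains an outcome $x$ that is best for $a$ and worst for $b$ in $U$. Similarly, the lowest tier contains an outcome $y$ that is worst for $a$ and best for $b$. So $A=(y,x)$ is a move involving $a$, and $B=(x,y)$ is a move involving $b$.

If the highest tier is flat, discard its outcomes other than $x$. Do the same for the lowest tier and $y$. Let $S$ be the set of remaining $K$-moves. Every set $C(e)$ of a $K$-move still occurs, so $S$ is connected. By Lemma 1, every move of $S$ lies on a walk in $S$ from $y$ to $x$.

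Choose such walks $\Gamma_1,\dots,\Gamma_r$ that together use each move of $S$ at least twice. The closed walk $\Gamma_1B\cdots\Gamma_rB$ covers the cell. We show that it has rate $n^{k_i+1}$.

*A perpetual word.* Since $y<_ax$, each $\Gamma_h$ contains a move involving $a$. Let $L_h$ be the last letter of $\Gamma_h$. If $L_h$ involves $a$, set $w_h=L_h$. Otherwise set $w_h=E_hL_h$, where $E_h$ is a letter of $\Gamma_h$ involving $a$.

If some $w_h$ has two letters, put all unused letters of $\Gamma_1\cdots\Gamma_r$ between these two. Then $w_1\cdots w_r$ is perpetual by Lemma 4. If every $w_h$ has one letter, a single leaf labelled $x$ plays $w_1\cdots w_r$ forever. In both cases, let $F$ be a fixed game that does so.

*The centipede.* Above the root of a base game $G$, put a path of $2n$ nodes owned, from the bottom up, by $a,b,a,b,\dots$. Give each node of $a$ a copy of $F$ as its other child. Give each node of $b$ a leaf labelled $y$.

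Suppose that all path nodes point down and all copies of $F$ are about to play $w_h$. Visiting the side children from the bottom up then plays
$$\Pi_h=(w_hB)^n.$$
Indeed, entering a side child switches just one path node, whose owner is involved in the corresponding move. Afterwards all copies of $F$ are about to play $w_{h+1}$, with indices modulo $r$.

If $j=1$, let $G$ be a leaf. Put $r$ centipedes under a root of $a$, the $h$-th being about to play $\Pi_h$. Taking turns, they play $(w_1B\cdots w_rB)^n$.

If $j\ge2$, let $W$ be a closed walk of rate $n^{k_i}$ that covers $(U_i,K_i)$. Both $a$ and $b$ belong to $K_i$, so $W$ contains a move $Z$ involving both. It also contains $A$, because $U\subseteq U_{i+1}$. Note that $Z\ne A$, since $A$ does not involve $b$. Up to a shift, write $W=PQ$, where $P$ starts with $Z$ and $Q$ starts with $A$. Then $QP$ is a closed walk based at $y$.

Let $G$ have $\mathcal O(n)$ leaves and play $W$ some $\Omega(n^{k_i})$ times. A call for $Z$ is allowed to turn all path nodes down. So the centipede plays $\Omega(n^{k_i})$ periods of the sequence of $3r$ phases
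$$P,\,Q,\,\Pi_1,\;P,\,Q,\,\Pi_2,\;\dots,\;P,\,Q,\,\Pi_r.$$
Every phase starts with a move involving $a$.

Put $3r$ copies of the centipede under a root of $a$, one about to start each phase. In a *round*, each copy plays one phase. The $r$ copies that play the $\Pi_h$ go first, taking turns, and the others follow. We order them so that the round plays
$$(w_1B\cdots w_rB)^n\,(QP)^r.$$
After the round, there is again one copy about to start each phase. The calls for $(QP)^r$ are not faulty and return to $y$. They can therefore be absorbed into the last call for $B$. There are $\Omega(n^{k_i})$ rounds.

*Conclusion.* In both cases, $w_1B\cdots w_rB$ has rate $n^{k_i+1}$. Using Lemma 4, insert any letters of $\Gamma_1\cdots\Gamma_r$ that are still missing, each before a letter of $S$. Cutting before the letters of $S$ now gives the pieces $L_hB$ and single letters. These rearrange into $\Gamma_1B\cdots\Gamma_rB$. ∎

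When faulty calls are few, they can simply be paid for with extra leaves.

**Lemma 6.** *Suppose that a game with $s$ leaves plays $R$ moves by bare calls, at most $f$ of which are faulty. Suppose also that these moves lie in one top block, and that calls reaching the same leaf are for the same move. Then $T(s+|O|f)\ge R-1$.*

*Proof.* Consider a faulty call other than the first call. Let $\ell$ be the leaf reached just before it. Take a walk $z_0,\dots,z_q$, with $q<|O|$, from the outcome of $\ell$ to the required source.

Build a gadget as follows. Start with a leaf $z_0$. For $h=1,\dots,q$, add a root owned by a player in $C(z_{h-1},z_h)$. This root points to the previous tree and has a leaf $z_h$ as its other child. The gadget admits a run through $z_0,\dots,z_q$.

Replace $\ell$ by a node owned by a player involved in the move that reaches $\ell$. Its children are the old leaf and one fresh gadget for each faulty call that follows a visit to $\ell$. Direct each such visit to its gadget, and perform the gadget's run. All updates after the first are now steps. ∎

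**Proposition 7.** *For regular preferences of depth at least $2$, we have $T(n)=\Omega(n\log n)$.*

*Proof.* Take a cell $(U,K)$ with a block, and a closed walk $\Gamma$ in that block. Let $w$ be a word containing each $K$-move in $U$ twice, and ending with the last letter of $\Gamma$. By Lemma 4, $w$ is perpetual.

Insertions and a rearrangement turn $w$ into $w\Gamma$, at the cost of a constant factor in size. The calls for $\Gamma$ are not faulty, so we absorb them into the last call of $w$. We can then apply the same construction again.

After $t$ iterations, a game with $2^{\mathcal O(t)}$ leaves plays $w\Gamma^t$ forever by bare calls. Each leaf was created for one move and is reached only by calls for that move. There are at most $|w|$ faulty calls per period.

Choose $t=\Theta(\log n)$ so that the game has at most $n$ leaves, and apply Lemma 6 to $n$ periods. ∎

### 3.2 Upper bounds

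Every leaf other than the current one has a lowest ancestor that does not point towards it. We say that this node **holds** the leaf. The outcomes of the leaves held by a player's nodes are the avoided outcomes of [6].

Consider an update that switches $h_1,\dots,h_q$, listed from top to bottom. Let $\ell_{\alpha-1}$ be the leaf reached from $h_\alpha$ under the old profile, and let $\ell_q$ be the new current leaf. Before the update, $h_\alpha$ holds $\ell_\alpha$. Afterwards it holds $\ell_{\alpha-1}$. No other leaf changes holder. Thus:

- the old current leaf $\ell_0$ is *deposited* at $h_1$;
- for $1\le\alpha<q$, the leaf $\ell_\alpha$ *passes* from $h_\alpha$ to $h_{\alpha+1}$;
- the new current leaf is released by $h_q$.

The next lemma limits what two groups of players can pass to each other. It does not involve preferences.

**Lemma 8.** *Colour the inner nodes of a tree with $n\ge2$ leaves red and blue. Consider a sequence of updates, each switching at least one node, of which $m$ are declared special. Suppose that, in any interval without special updates, all switched nodes have the same colour. Call a **transfer** the passage of a leaf between nodes of different colours. Then there are $\mathcal O((n+m)\lambda(n))$ transfers.*

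*Proof.* Transfers occur only in special updates. Let $\theta_j=n/2^{j(j+1)/2}$, and let $g$ be least with $\theta_g\le1$. Then $g<1+\sqrt{2\log n}$.

A node has *level* $j$ if the number of leaves in its subtree lies in $(\theta_j,\theta_{j-1}]$. Every inner node has a level between $1$ and $g$. The level of a transfer is that of the receiving node. A transfer is *heavy* if the child to which the receiving node pointed before the update has that same level. Otherwise it is *light*. Let $S_j$ count the transfers of level at most $j$.

In one update, the children that witness heavy transfers of level $j$ have disjoint subtrees. Each has more than $\theta_j$ leaves, and all lie below one node with at most $\theta_{j-1}$ leaves. So there are at most $2^jm$ heavy transfers of level $j$ in total.

Now consider a light transfer of level $j$, at time $z$, of a leaf $\ell$ from $h$ to $h'$. By symmetry, let $h$ be red and $h'$ blue. There are at most $n$ such transfers for which $h'$ has never been switched before.

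Otherwise, let $t_0<z$ be the last time that $h'$ was switched. Let $t_0<t_1<\dots<t_p$ be all the times in $[t_0,z)$ at which the update goes through $h'$. These updates all continue to the same child of $h'$, and the last one reaches $\ell$. Since the transfer is light, $h'$ is the last node of level $j$ on their paths. Hence *any one of the times $t_\alpha$ determines the transfer*: it determines $h'$, and $z$ is the next switch of $h'$.

It follows that there are at most $m$ of these transfers for which some $t_\alpha$ is special. Suppose none is. Then update $t_0$ is blue. Let $t_q$ be the last blue update among the $t_\alpha$, and let $\ell'$ be the leaf it reaches. There are at most $m$ transfers for which update $t_q+1$ is special.

In the remaining case, update $t_q+1$ is blue, so it deposits $\ell'$ at a blue node. Let $t'=t_{q+1}$ if $q<p$, and $t'=z$ otherwise. Strictly between $t_q$ and $t'$, no update goes through $h'$. During this time, $\ell'$ is held by proper ancestors of $h'$.

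Just before $t'$, the holder of $\ell'$ is red. Indeed, if $q<p$, that holder is switched by the red update $t'$. If $q=p$, it is $h$. So, in the meantime, $\ell'$ has been transferred to a proper ancestor of $h'$. This earlier transfer either has level less than $j$, or has level $j$ and is heavy. It also determines $t_q$, as the last preceding time at which $\ell'$ was current. The remaining case thus occurs at most $S_{j-1}+2^jm$ times.

Altogether,
$$S_j\le S_{j-1}+2^jm+\bigl(n+2m+S_{j-1}+2^jm\bigr)\le 2S_{j-1}+3\cdot2^jm+n.$$
Since $S_0=0$, we obtain $S_g\le 2^g(3gm+n)$. ∎

Fix a chain and a finite run in a game with at most $n$ leaves. Let $M_j$ count the steps that enter or leave some tier of $(U_j,K_j)$, and set $M_0=0$.

**Proposition 9.** *For regular preferences and $j\geq1$, we have $M_j=\mathcal O(n^j)$ and $M_j=\mathcal O(n^{k_j}\lambda(n)^{j-1})$.*

*Proof.* A *stay* in $U_j$ is a maximal segment of the run whose outcomes lie in $U_j$. There are at most $M_{j-1}+1$ stays. For $j=1$, this holds because a run cannot return to a top block.

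Let $X_j$ count the *climbing* steps, which go from a tier of $(U_j,K_j)$ to a higher one. During a stay, there are fewer than $|O|$ descents between two climbs. Hence
$$M_j=\mathcal O(X_j+M_{j-1}+1).\tag{1}$$

Give each outcome of $U_j$ the index of its tier as its *rank*, and give all other outcomes rank $0$. Let $\Phi$ be the total rank of the leaves held by nodes of $K_j$. Then $0\le\Phi\le|O|n$.

A step that switches no node of $K_j$ leaves $\Phi$ unchanged. A step that switches only nodes of $K_j$ adds the old rank and subtracts the new one. So a step inside $U_j$ never increases $\Phi$, and a climbing step decreases it. Therefore
$$X_j=\mathcal O\bigl(n(M_{j-1}+1)\bigr).\tag{2}$$

By induction, (1) and (2) give the first bound. They also give the induction step for the second bound when $\pi(j)=j-1$, which includes $j=1$.

Now let $i=\pi(j)<j-1$, and consider a stay in $U_{i+1}$. Colour red the players active on $U_j$, together with their nodes. Colour all others blue. Declare special the steps counted by some $M_h$ with $i<h<j$. These include the steps that enter or leave $U_j$.

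Steps inside $U_j$ switch only red nodes. We claim that all other non-special steps switch only blue nodes.

Suppose that such a step goes from $u$ to $u'$, and that $u<_au'$ for a red player $a$. Let $h$ be largest with $u,u'\in U_h$, so that $i<h<j$. All red players belong to $K_h$. As the step is not special, $u$ and $u'$ lie in one tier of $(U_h,K_h)$, and this tier is not $U_{h+1}$.

Choose a red player $b$ such that exactly one of $a,b$ belongs to $K_j$. Choose $x,y\in U_j$ with $y<_bx$. We apply Lemma 1.

- If the tier of $u$ is below $U_{h+1}$, then $u<_au'\lesssim_ax$ and $u\lesssim_by<_bx$. So the move $(u,x)$ involves both $a$ and $b$.
- If it is above $U_{h+1}$, then $y\lesssim_au<_au'$ and $y<_bx\lesssim_bu'$. So the move $(y,u')$ involves both.

Either way $\pi(j)\ge h>i$, a contradiction. This proves the claim, and so Lemma 8 applies to the stay.

Only special steps can increase $\Phi$. They do so through the deposited leaf, or through a leaf passing into $K_j$ from outside. Since $\pi(j)<i+1$, no step in $U_{i+1}$ switches both a node of $K_j$ and a red node outside $K_j$. Every passage into $K_j$ from outside is therefore a transfer.

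So a stay with $m$ special steps contains $\mathcal O((n+m)\lambda(n))$ climbing steps. Summing over the at most $M_i+1$ stays gives
$$X_j=\mathcal O\Bigl(\lambda(n)\Bigl(n(M_i+1)+\sum_{i<h<j}M_h\Bigr)\Bigr).$$
As $k_j\ge k_i+1$ and $k_j\ge k_h$ for $h<j$, the second bound follows from (1) and the induction hypothesis. ∎

### 3.3 Proof of Theorem 3 and consequences

*Proof of Theorem 3.* Suppose that a cell $(U,K)$ has a single tier. This tier is a block, so some closed walk of $K$-moves uses every $K$-move in $U$ at least twice. By Lemma 4 this walk is perpetual, which gives an infinite run.

For regular preferences, the lower bounds are Propositions 5 and 7. For the upper bounds, note that fewer than $|O|$ steps of a run change strongly connected component. Every other step lies in a top block, and follows a $K$-move for some team $K$. It either climbs the tiers of that cell or lies in one of its blocks. Repeating this argument shows that the step is a climbing step of some cell. The number of cells is constant, so Proposition 9 concludes the proof. ∎

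**Corollary 10.** *If strict weak orders for $p\ge2$ players guarantee termination in all games, then $T(n)=\mathcal O(n^{p-1})$. For every $p\ge2$, there are such orders on $p$ outcomes with $T(n)=\Theta(n^{p-1})$.*

*Proof.* The upper bound follows from $d\le p-1$. For the example, let $N=O=\{1,\dots,p\}$. Player $i$ has the following indifference classes, from worst to best, with empty classes omitted:
$$\{1,\dots,i-1\},\qquad\{i+1,\dots,p\},\qquad\{i\}.$$

The set $O$ is a top block. For $j<p$, the teams of $U_j=\{j,\dots,p\}$ are $\{j\}$ and $K_j=\{j+1,\dots,p\}$. The first team has two flat tiers. The second has tiers $\{j\}$ and $U_{j+1}$, and the latter is a block when $j<p-1$. So the preferences are regular of depth $p-1$.

For $2\le j<p$, the move $(j-1,p)$ involves both players $j$ and $p$. Hence $\pi(j)=j-1$, and the degree is $p-1$. ∎

Regular linear orders have depth at most $1$, because the players outside $K_1$ would be indifferent on $U_2$. So guaranteed termination takes linear time for linear orders, as it does for two players.

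In contrast, consider the example in the proof of [1, Theorem 15], where $\sim$ denotes indifference:
$$y<_1x\sim_1z,\qquad z<_2x<_2y,\qquad x<_3z<_3y.$$
Its teams are $\{1\}$ and $\{2,3\}$. The second team has the block $\{x,z\}$, on which players 2 and 3 form separate teams. Depth and degree are both $2$, so $T(n)=\Theta(n^2)$.

*Remark.* We have not used the sufficient condition of [1, Theorem 15], which needs care in the presence of ties. Four win/lose players with winning sets $\{x\},\{x,y\},\{y\},\{y,z\}$ form a single layer according to the definition printed in [1]. Yet they form one team with one tier, so the dynamics can cycle. The proof sketched in [1] uses the stronger assumption that the players split into two opposed sides within each layer.

## 4 Between linear and quadratic time

We now show that the degree does not determine $T(n)$ up to a constant factor, or even up to a polylogarithmic one.

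**Theorem 11.** *The following win/lose preferences are regular, of degree $1$ and depth $2$.*

1. *On $O=\{x,y,z\}$, let players $a,b,c,c'$ have winning sets $\{x\},\{y\},\{x,y\},\{z\}$. Then $T(n)=\Theta(n\log n)$.*
2. *On $O=\{x,y,x',y'\}$, let players $a,b,a',b',c$ have winning sets $\{x\},\{y\},\{x',x,y\},\{y',x,y\},\{x',y'\}$. Then*
$$T(n)=\Omega\!\left(\frac{n\,2^{\sqrt{2\log n}}}{\sqrt{\log n}}\right)\quad\text{and}\quad T(n)=\mathcal O\!\left(n\,2^{\sqrt{2\log n}}\sqrt{\log n}\right).$$

*Proof of the first point.* The teams of $O$ are $\{a,b,c\}$ and $\{c'\}$. The only block below $O$ is $\{x,y\}$, whose teams $\{a\}$ and $\{b\}$ never agree. This gives regularity, the degree and the depth. The lower bound is Proposition 7.

By Proposition 9, only $\mathcal O(n)$ steps enter or leave $z$. Player $c$ takes part only in steps that leave $z$.

Call a child *small* if it has at most half of its parent's leaves. An update goes through at most $\log n$ small children. A switch to a child that is not small is either the first switch of its node, or comes next after a switch of that node to a small child. So the nodes of $c$ are switched $\mathcal O(n\log n)$ times in total.

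Consider the potential $\Phi$ of the cell $(\{x,y\},\{a\})$. It increases only in steps from $z$ to $x$, through the deposited leaf or through leaves passed by $c$. Its total increase is thus $\mathcal O(n\log n)$. Every step from $y$ to $x$ decreases it, so there are $\mathcal O(n\log n)$ such steps. The same argument applies to $b$. ∎

*Proof of the second point.* The four moves from $\{x,y\}$ to $\{x',y'\}$ involve only $c$. The other moves are as follows.

| Move | Players | Move | Players |
|---|---|---|---|
| $A=(y,x)$ | $a$ | $(y',x)$ | $a,a'$ |
| $B=(x,y)$ | $b$ | $(y',y)$ | $b,a'$ |
| $A'=(y',x')$ | $a'$ | $(x',x)$ | $a,b'$ |
| $B'=(x',y')$ | $b'$ | $(x',y)$ | $b,b'$ |

The teams of $O$ are $\{c\}$, with two flat tiers, and $\{a,b,a',b'\}$, with blocks $\{x',y'\}$ and $\{x,y\}$. Each of these blocks has two singleton teams, which never agree. So the preferences are regular of degree $1$ and depth $2$, and Theorem 3 gives the upper bound.

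For the lower bound, we build games that play long stretches of $AB$ and of $A'B'$, with few interruptions. Say that a game *plays $w$ with noise $\varepsilon$* if it plays, by bare calls, the sequence $www\cdots$ with extra moves inserted, at most $(\varepsilon+o(1))R$ of them among the first $R$ original letters. This notion is invariant under cyclic shifts.

*Combining two games.* Suppose that $G$ and $G'$ play words $w$ and $w'$, of the same length $q$, with noise $\varepsilon$. Suppose that their first letters involve players $i$ and $i'$ respectively, and that a move $Z$ involves both players.

Build a path of $2L$ nodes owned, from the bottom up, by $i,i',i,i',\dots$. Attach a copy of $G$ to each node of $i$, and a copy of $G'$ to each node of $i'$. End the path with a leaf labelled by the target of $Z$.

Visit the copies from the bottom up. Let each play one period, including the extra moves that follow its letters. Then turn the whole path down with an extra call for $Z$, and repeat. The new game plays $ww'$ with noise $\varepsilon+1/(2qL)$.

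*The doubling construction.* Fix $g\ge2$. Single leaves play $A$, $B$, $A'$ and $B'$ without noise. We combine them in $g$ stages, taking $L=2^{g-j}$ at stage $j$.

- At stage 1, combine $B$ with $A'$ using $Z=(y',y)$. Also combine $B'$ with $A$ using $Z=(x',x)$.
- At stage 2, combine $BA'$ with $B'A$ using $Z=(x',y)$. The result is a cyclic shift of $ABA'B'$.
- At each later stage, combine $(AB)^t(A'B')^t$ with its shift $(A'B')^t(AB)^t$, using $Z=(y',x)$. The result is a cyclic shift of $(AB)^{2t}(A'B')^{2t}$.

After stage $j$ the word has length $2^j$, so each stage adds $2^{-g}$ to the noise. The number $s_j$ of leaves satisfies $s_0=1$ and $s_j=2^{g-j+1}s_{j-1}+1$. Hence $s_j+1\le2^{g-j+1}(s_{j-1}+1)$, and
$$s_g\le2^{1+g(g+1)/2}.$$
The final game plays $(AB)^t(A'B')^t$, where $4t=2^g$, with noise $g2^{-g}$. Each leaf is reached only by calls for the move for which it was created.

*Removing the faults.* Take $g$ largest with $2^{1+g(g+1)/2}\le n$, so that $g=\sqrt{2\log n}-\mathcal O(1)$. Let $R=\lfloor n/g\rfloor$. By averaging, some window of $R$ consecutive periods contains at most $2gR$ extra moves.

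A call can be faulty only if it is extra, follows an extra call, or starts one of the two stretches of a period. So the window has at most $4gR+2R=\mathcal O(n)$ faulty calls.

By Lemma 6, some game with $\mathcal O(n)$ leaves has a run of length at least $2^gR-1$. Rescaling $n$ by a constant changes this bound only by a constant factor, which gives the stated lower bound. ∎

A factor $\log n$ remains between the two bounds for the second example. We also leave open the exact subpolynomial factor for general regular preferences, and the case of preferences that are not strict weak orders.
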